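\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sb}{\bar S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Harvesting and seeding one species at a time]{Harvesting and seeding coexisting species one at a time: the concave case in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

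\begin{abstract}
We study how to harvest and seed $d$ interacting species in a random environment so as to maximize the expected discounted income. In 2001 Lungu and \O ksendal proposed a one-at-a-time principle, which Hening, Tran, Phan and Yin later extended to seeding: an optimal strategy does not act on two species simultaneously. The argument given for it is heuristic.

We prove the principle for any number of species. We assume constant prices and nondegenerate multiplicative noise. We also assume that the growth of the ecosystem, valued at any prices between the harvesting prices and the seeding costs, is a smooth and uniformly concave function of the densities. The optimal strategy then exists and is unique. On the set of positive times around which all species are present, it has no jumps and its $2d$ harvesting and seeding measures are mutually singular. Under an explicit invasion condition no species is ever lost, so that from positive initial densities the conclusion holds at all positive times.

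The assumptions cover Lotka--Volterra systems with any mixture of competition, predation and mutualism, provided self-limitation is strong enough. The proof uses no regularity of the free boundaries. Contrary to the heuristic argument, the optimal process can reach states where two interventions are allowed. We show that the strategy gives these states no mass.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A fishery or a managed habitat seldom contains a single population. Removing individuals of one species changes the growth of its competitors, its prey and its predators, and all of them are exposed to a fluctuating environment. For one species the best response is well understood in the standard models: one removes whatever exceeds a threshold \cite{LO97,AS98}. For several species explicit solutions are rare, and most of what is known comes from verification theorems and numerical experiments \cite{LO01,ALO16,HTPY,HT20}.

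One qualitative rule has been proposed for all dimensions. Lungu and \O ksendal \cite{LO01} asserted that, under nondegenerate noise, an optimal strategy almost surely does not harvest two populations at once. Hening, Tran, Phan and Yin \cite{HTPY} allowed the manager to \emph{seed} individuals as well, and extended this \emph{one-at-a-time principle} to their model. The supporting argument, which \cite{HTPY} describes as heuristic, runs as follows. The optimal process should be a diffusion reflected in a non-intervention region, with one face for each action. Two actions can occur together only where two faces meet, and a nondegenerate diffusion should miss so small a set.

There are two obstacles to making this a proof. First, a reflected diffusion can hit a corner \cite{VW85}, and optimally harvested populations do (Example \ref{ex:corner}). One has to show instead that the \emph{controls} put no mass there. For reflecting Brownian motion in an orthant this is the boundary property of Reiman and Williams \cite{RW88}, which has been extended to piecewise smooth domains (see \cite{KR17}). Second, our domain is not given. It is determined by a free boundary problem, and it is not known to be piecewise smooth near its edges.

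Edges are a long-standing difficulty in singular control. Soner and Shreve \cite{SS89} proved smoothness of the free boundary for a planar problem without corners. When each coordinate has its own control, as in \cite{MT89}, regularity has been obtained away from corner points \cite{WCM94}. Kruk \cite{K00} and Dianetti and Ferrari \cite{DF23} describe optimal controls by modified reflection problems that allow jumps, and in \cite{DF23} only one coordinate is controlled. The closest work is that of Chen and Qian \cite{CQ26}, who study concave solutions on $\R^d$ of the relevant Hamilton--Jacobi--Bellman equation under a curvature condition of the same kind as ours. They prove $C^{2,\alpha}$ regularity in every dimension. They show that the free boundaries are Lipschitz away from corners, and they reach the corners when $d=2$. Such estimates are closely tied to the absence of jumps, but they do not say how much control is exerted on the edges. We answer that question by working along the optimal path, without studying the shape of the free boundary.

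Our contributions are as follows. All of them concern constant prices, nondegenerate multiplicative noise, and dynamics satisfying the concavity condition in Assumption \ref{asm}.
\begin{enumerate}
\item We show that seeding makes the problem concave, even though the individual growth functions need not be concave. This gives a unique optimal strategy.
\item We prove the one-at-a-time principle for every $d$, during the periods in which all species are present.
\item We give a condition under which these periods fill the whole positive time axis.
\item We check the concavity condition for classes of Lotka--Volterra systems, including the drifts and prices of both two-species examples in \cite{HTPY}.
\end{enumerate}

Section \ref{sec:model} contains the model, the results and an outline of the argument. Section \ref{sec:ex} is devoted to examples. The proofs are in the appendices.

\section{Model and Results}\label{sec:model}

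Let $w$ be a standard $d$-dimensional Brownian motion and $(\mathcal F_t)$ its augmented filtration. Put $S=(0,\infty)^d$ and $\Sb=[0,\infty)^d$. We write $z'$ for the transpose of $z$ and $e_i$ for the $i$th unit vector. Let $Y_i(t)$ and $Z_i(t)$ be the amounts of species $i$ harvested and seeded during $[0,t]$. The densities follow
\begin{equation}\label{sde}
X(t)=x+\int_0^t b(X(s))\,ds+\int_0^t\sigma(X(s))\,dw(s)-Y(t)+Z(t),
\end{equation}
with $X(0-)=x\in\Sb$ and $Y(0-)=Z(0-)=0$. The environment acts on the per-capita growth rates, so $\sigma(x)=\diag(x)\Gamma$ for a constant matrix $\Gamma$. We set $a=\sigma\sigma'$ and $\cL\Phi=b\cdot\nabla\Phi+\frac12\tr(a\nabla^2\Phi)$.

A unit of species $i$ sells for $f_i$ and costs $g_i$ to seed, where $0<f_i<g_i<\infty$ are constants. The discount rate is $\delta>0$. The class $\mathcal A_x$ of admissible strategies consists of the adapted, right-continuous, nonnegative and nondecreasing pairs $(Y,Z)$ for which \eqref{sde} has a global solution in $\Sb$ and the expected discounted cost of seeding is finite. The performance and the value function are
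\[
J(x,Y,Z)=\E\int_{[0,\infty)}e^{-\delta t}\big(f\cdot dY-g\cdot dZ\big),\qquad
V(x)=\sup_{(Y,Z)\in\mathcal A_x}J(x,Y,Z).
\]
We call $B=\prod_i[f_i,g_i]$ the \emph{price box}.

\begin{asm}\label{asm}
The following conditions are in force throughout the paper.
\begin{itemize}
\item[(a)] The $d\times d$ matrix $\Gamma$ is invertible.
\item[(b)] The drift $b$ is $C^3$ on $\Sb$, its second derivatives are bounded, and $b_i(x)=0$ when $x_i=0$.
\item[(c)] There is $\kappa>0$ such that
\[
A(x,q):=-\sum_{k=1}^d q_k\nabla^2b_k(x)\ge\kappa I\qquad\text{for all }x\in\Sb,\ q\in B.
\]
\end{itemize}
\end{asm}

\begin{rem}
The number $q\cdot b(x)$ is the growth of the ecosystem valued at prices $q$. Condition (c) asks for diminishing returns at every price in the box. It is the concavity of the Hamiltonian familiar from sufficiency theorems in optimal control \cite{M66}. It does not require the $b_k$ to be concave, and it does not restrict the signs of the interactions.
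\end{rem}

By (b) and (c), the set
\[
\cR=\Big\{x\in\Sb:\ \max_{q\in B}q\cdot b(x)\ge\delta f\cdot x\Big\}
\]
is compact.

\begin{prop}\label{p:basic}
Let Assumption \ref{asm} hold. For each $x\in\Sb$ there is exactly one optimal strategy, and its state process satisfies $X(t)\in\cR$ for all $t\ge0$. The function $V$ is concave and Lipschitz on $\Sb$. Its gradient exists on $S$, is locally Lipschitz there, and takes values in $B$.
\end{prop}

The regions in which the $2d$ actions are allowed are
\[
\Lambda_i^f=\{x\in S:\partial_iV(x)=f_i\},\qquad \Lambda_i^g=\{x\in S:\partial_iV(x)=g_i\}.
\]
The non-intervention region $\cC$ is the open set of points of $S$ that lie in none of them. The set of \emph{edges} $\Lambda^{(2)}$ consists of the points that lie in at least two. The diffusion matrix is nondegenerate exactly on $S$, so the principle concerns the open set of \emph{coexistence times}
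\[
\cT=\{t>0:\ X(t-)\in S\text{ and }X(t)\in S\}.
\]

\begin{thm}[One-at-a-time principle]\label{t:main}
Let Assumption \ref{asm} hold, let $d$ be arbitrary, and let $(Y,Z)$ be the optimal strategy from $x\in\Sb$. Almost surely, the following statements hold.
\begin{itemize}
\item[(a)] The processes $Y$ and $Z$ are continuous at every $t\in\cT$.
\item[(b)] No control is exerted on the edges:
\[
\sum_{i=1}^d\int_{\cT}1_{\{X(t)\in\Lambda^{(2)}\}}\,\big(dY_i(t)+dZ_i(t)\big)=0.
\]
\item[(c)] On $\cT$, the measure $dY_i$ is carried by $\{t:X(t)\in\Lambda_i^f\setminus\Lambda^{(2)}\}$, and $dZ_i$ is carried by $\{t:X(t)\in\Lambda_i^g\setminus\Lambda^{(2)}\}$. In particular, the restrictions to $\cT$ of the $2d$ measures $dY_1,\dots,dY_d,dZ_1,\dots,dZ_d$ are mutually singular.
\end{itemize}
\end{thm}

Time $0$ has to be excluded, since several species may start far too abundant. The next result removes every other exception when each species, while rare, adds value faster than the discount rate.

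\begin{thm}\label{t:all}
Let Assumption \ref{asm} hold. Suppose that for every $i$,
\begin{equation}\label{inv}
q\cdot\partial_ib(y)>\delta f_i\qquad\text{whenever }y\in\cR,\ y_i=0,\ q\in B,\ q_i=f_i.
\end{equation}
Then for every $x\in S$ we have $\cT=(0,\infty)$ almost surely. Hence, after time $0$, the optimal strategy is continuous and acts on one species at a time in the sense of Theorem \ref{t:main}.
\end{thm}

\begin{rem}
We make no claim about density-dependent prices or about dynamics that violate Assumption \ref{asm}(c). When \eqref{inv} fails, Theorem \ref{t:main} does not cover the times at which a species is absent, is being exterminated, or is being reintroduced.
\end{rem}

\subsection{Outline of the argument}
Along the optimal path, $p=\nabla V(X)$ and $H=-\nabla^2V(X)$ play the roles of first and second order adjoint processes \cite{P90}. Let $M_i$ be the set of times at which $p_i\in\{f_i,g_i\}$, and let $T_i$ be the expected waiting time until the next such time. The finite variation part of $T_i$ contains a local time $L_i$ of the set $M_i$, as in the theory of exit systems \cite{M75}. That of $H$ contains an increasing matrix process $\Xi$. There are three steps.

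First, we compare optimal paths from nearby initial states and show that, on $\bigcup_iM_i$, the measure $d\Xi$ vanishes wherever all the $dL_i$ do. The computation is a weak form of the balayage formula of Az\'ema and Yor \cite{AY78}. It also excludes jumps.

Second, we show that $dL_i$ does not charge $M_j$ for $j\ne i$. A vector semimartingale can be pushed at the origin only if its diffusion coefficient is nearly of rank one there. Lemma \ref{l:rank} makes this precise, in the spirit of \cite{RW88}. Since third derivatives are symmetric, the block of $H$ belonging to species $i$ and $j$ would be nearly of rank one as well, much as in Alberti's theorem \cite{A93}. Uniform concavity rules this out.

Third, the equation $(\cL-\delta)V=0$ links $d\Xi$ to the controls and transfers the conclusion to them.

\section{Examples}\label{sec:ex}

\subsection{Lotka--Volterra ecosystems}
Let $b_i(x)=x_i\big(r_i-\sum_jm_{ij}x_j\big)$. Then $A_{ij}(x,q)=q_im_{ij}+q_jm_{ji}$. Assumption \ref{asm}(c) holds if and only if this matrix is positive definite at the $2^d$ vertices of $B$. A sufficient condition is
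\[
2f_im_{ii}>\sum_{j\ne i}\big(g_i|m_{ij}|+g_j|m_{ji}|\big),\qquad i=1,\dots,d.
\]
Strong interactions are allowed too. If $\diag(q)m+m'\diag(q)$ is positive definite for one $q\in S$, which is Volterra--Lyapunov stability, then the assumption holds for all price boxes close to $q$.

Condition \eqref{inv} reads $f_i(r_i-\delta)>\sum_{j\ne i}(f_im_{ij}+q_jm_{ji})y_j$. It holds when all $r_i>\delta$ and the off-diagonal coefficients are nonpositive or sufficiently small.

\subsection{Two-species ecosystems}

\begin{exm}
The competitive system in \cite[Section 3.2]{HTPY} has $m_{11}=m_{22}=2$, $m_{12}=m_{21}=1$ and $B=[1,4]\times[2,4]$. The predator-prey system there has $m_{11}=1.2$, $m_{12}=1$, $m_{21}=-1.2$, $m_{22}=7$ and $B=[1,6]^2$. The determinants of $A$ are
\[
16q_1q_2-(q_1+q_2)^2\qquad\text{and}\qquad 33.6\,q_1q_2-(q_1-1.2\,q_2)^2.
\]
Each is positive at the four vertices of its box. Theorem \ref{t:main} therefore applies to both systems with any invertible $\Gamma$.
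\end{exm}

\begin{exm}[The corner can be reached]\label{ex:corner}
Take $b_i(x)=x_i(r_i-x_i)$ with $r_i>\delta$ for $i=1,2$, and let the two noises have correlation $\rho\in(0,1)$. The problem separates, so $\Lambda_i^f=\{x_i\ge v_i\}$ for some $v_i\in(0,\infty)$. By Theorem \ref{t:all} and Lemma \ref{l:support}, $X_i$ is reflected at $v_i$.

Near $(v_1,v_2)$, after an equivalent change of measure, $(\log(v_i/X_i))_{i=1,2}$ is a Brownian motion with correlation $\rho$, normally reflected in the quadrant. A linear map turns it into a standard Brownian motion in a wedge of angle $\xi=\arccos(-\rho)$, with both reflection directions tilted toward the vertex by $\xi-\pi/2>0$. Such a process reaches the vertex almost surely when the sum of the two angles is positive \cite{VW85}. By scaling, the optimal process started close to $(v_1,v_2)$ hits this point of $\Lambda^{(2)}$ with positive probability. Thus Theorem \ref{t:main}(b) cannot be strengthened to say that the edges are avoided.
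\end{exm}

\begin{thebibliography}{HTPY19}
\bibitem[A93]{A93} G. Alberti, \emph{Rank one property for derivatives of functions with bounded variation}, Proc. Roy. Soc. Edinburgh Sect. A 123 (1993), 239--274.
\bibitem[AL\O16]{ALO16} L. H. R. Alvarez, E. Lungu and B. \O ksendal, \emph{Optimal multi-dimensional stochastic harvesting with density-dependent prices}, Afr. Mat. 27 (2016), 427--442.
\bibitem[AS98]{AS98} L. H. R. Alvarez and L. A. Shepp, \emph{Optimal harvesting of stochastically fluctuating populations}, J. Math. Biol. 37 (1998), 155--177.
\bibitem[AY78]{AY78} J. Az\'ema and M. Yor, \emph{En guise d'introduction}, Temps locaux, Ast\'erisque 52--53 (1978).
\bibitem[CQ26]{CQ26} X. Chen and S. Qian, \emph{Regularity of concave singular control value functions}, arXiv:2609.23028 (2026).
\bibitem[DF23]{DF23} J. Dianetti and G. Ferrari, \emph{Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls}, Stochastic Process. Appl. 162 (2023), 547--592.
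\bibitem[HT20]{HT20} A. Hening and K. Q. Tran, \emph{Harvesting and seeding of stochastic populations: analysis and numerical approximation}, J. Math. Biol. 81 (2020), 65--112.
\bibitem[HTPY19]{HTPY} A. Hening, K. Q. Tran, T. T. Phan and G. Yin, \emph{Harvesting of interacting stochastic populations}, J. Math. Biol. 79 (2019), 533--570.
\bibitem[KR17]{KR17} W. Kang and K. Ramanan, \emph{On the submartingale problem for reflected diffusions in domains with piecewise smooth boundaries}, Ann. Probab. 45 (2017), 404--468.
\bibitem[K00]{K00} \L. Kruk, \emph{Optimal policies for $n$-dimensional singular stochastic control problems. Part I: the Skorokhod problem}, SIAM J. Control Optim. 38 (2000), 1603--1622.
\bibitem[L\O97]{LO97} E. Lungu and B. \O ksendal, \emph{Optimal harvesting from a population in a stochastic crowded environment}, Math. Biosci. 145 (1997), 47--75.
\bibitem[L\O01]{LO01} E. Lungu and B. \O ksendal, \emph{Optimal harvesting from interacting populations in a stochastic environment}, Bernoulli 7 (2001), 527--539.
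\bibitem[M75]{M75} B. Maisonneuve, \emph{Exit systems}, Ann. Probab. 3 (1975), 399--411.
\bibitem[M66]{M66} O. L. Mangasarian, \emph{Sufficient conditions for the optimal control of nonlinear systems}, SIAM J. Control 4 (1966), 139--152.
\bibitem[MT89]{MT89} J.-L. Menaldi and M. I. Taksar, \emph{Optimal correction problem of a multidimensional stochastic system}, Automatica 25 (1989), 223--232.
\bibitem[P90]{P90} S. Peng, \emph{A general stochastic maximum principle for optimal control problems}, SIAM J. Control Optim. 28 (1990), 966--979.
\bibitem[RW88]{RW88} M. I. Reiman and R. J. Williams, \emph{A boundary property of semimartingale reflecting Brownian motions}, Probab. Theory Related Fields 77 (1988), 87--97.
\bibitem[SS89]{SS89} H. M. Soner and S. E. Shreve, \emph{Regularity of the value function for a two-dimensional singular stochastic control problem}, SIAM J. Control Optim. 27 (1989), 876--907.
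\bibitem[VW85]{VW85} S. R. S. Varadhan and R. J. Williams, \emph{Brownian motion in a wedge with oblique reflection}, Comm. Pure Appl. Math. 38 (1985), 405--443.
\bibitem[WCM94]{WCM94} S. A. Williams, P.-L. Chow and J.-L. Menaldi, \emph{Regularity of the free boundary in singular stochastic control}, J. Differential Equations 111 (1994), 175--201.
\end{thebibliography}

\appendix

\section{Properties of the Value Function}

Since the filtration is Brownian, martingales are continuous, stopping times are predictable, and the optional and predictable $\sigma$-fields coincide. We write $\E_t$ for conditional expectation given $\mathcal F_t$. The constant $C$ may change from line to line.

\subsection{Concavity, existence and uniqueness}
Put $K=Z-Y$ and
\[
\ell(k)=g\cdot k^+-f\cdot k^-=\max_{q\in B}q\cdot k .
\]
Removing a nonzero common part of $dY_i$ and $dZ_i$ leaves $X$ unchanged and increases $J$. We therefore identify a strategy with $K$, and write $\ell(dK)=g\cdot dZ-f\cdot dY$ for its Jordan decomposition. Let $\|X\|^2=\E\int_0^\infty e^{-\delta t}|X|^2dt$.

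By Assumption \ref{asm}, $f\cdot b(x)\le C|x|-\frac\kappa2|x|^2$. It\^o's formula for $e^{-\delta t}f\cdot X$, localization and Fatou's lemma show that $\|X\|$ and $\E\int e^{-\delta t}f\cdot dY$ are finite for every admissible strategy. The same formula then gives
\begin{equation}\label{J}
J=f\cdot x+\E\int_0^\infty e^{-\delta t}f\cdot\big(b(X)-\delta X\big)dt-\E\int_{[0,\infty)}e^{-\delta t}(g-f)\cdot dZ .
\end{equation}
Harvesting everything earns $f\cdot x$. Hence $f\cdot x\le V(x)\le f\cdot x+C$, and every strategy with $J\ge-1$ satisfies $\E\int e^{-\delta t}d|K|\le C(1+|x|)$. An initial jump from $x$ to $y$ shows that
\begin{equation}\label{lip}
V(y)\le V(x)+\ell(y-x),\qquad x,y\in\Sb .
\end{equation}
In particular $V$ is Lipschitz. Set
\[
\Psi(x,y)=2V\Big(\frac{x+y}2\Big)-V(x)-V(y).
\]

\begin{lem}\label{l:exist}
The function $V$ is concave. For each $x\in\Sb$ there is a unique optimal strategy, and the optimal processes satisfy
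\begin{equation}\label{stab}
\tfrac\kappa4\|X^x-X^y\|^2\le\Psi(x,y).
\end{equation}
\end{lem}

\begin{proof}
Let $(X^0,K^0)$ and $(X^1,K^1)$ be admissible from $x$ and $y$. Since $\sigma$ is linear, $\bar X=(X^0+X^1)/2$ solves \eqref{sde} with the control
\[
d\bar K=\tfrac12(dK^0+dK^1)+\beta\,dt,\qquad \beta=\tfrac12\big(b(X^0)+b(X^1)\big)-b(\bar X).
\]
It is admissible because $|\beta|\le C|X^0-X^1|^2$. For every $q\in B$ we have $q\cdot\beta\le-\frac\kappa8|X^0-X^1|^2$. Therefore
\begin{equation}\label{mid}
2\ell(d\bar K)\le\ell(dK^0)+\ell(dK^1)-\tfrac\kappa4|X^0-X^1|^2dt,
\end{equation}
and $2V(\frac{x+y}2)\ge J(x,K^0)+J(y,K^1)+\frac\kappa4\|X^0-X^1\|^2$. This proves concavity, uniqueness, and \eqref{stab} once existence is known.

It also shows that the states $X^n$ of a maximizing sequence converge in $\|\cdot\|$ to some $X$. By \eqref{sde}, the controls $K^n$ then converge in $L^1(e^{-\delta t}dt\,d\PP)$. Their expected discounted variations are bounded. By lower semicontinuity of the variation and Fatou's lemma, the limit has an adapted right-continuous version $K$ of locally finite variation, and
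\[
\E\int e^{-\delta t}(g-f)\cdot dZ\le\liminf_n\E\int e^{-\delta t}(g-f)\cdot dZ^n.
\]
The first integral in \eqref{J} converges, so $K$ is optimal.
\end{proof}

We use the dynamic programming principle in its standard form. No measurable selection is needed for it here, because \eqref{lip} allows a jump to a countable grid at small cost. For every admissible strategy,
\[
G(t)=e^{-\delta t}V(X(t))-\int_{[0,t]}e^{-\delta s}\ell(dK)
\]
is a supermartingale with $G(0)\le V(x)$. For the optimal strategy it is a martingale with $G(0)=V(x)$. By uniqueness, the optimal process has the \emph{flow property}: after a finite stopping time $\tau$, it is the optimal process from $X(\tau)$ for the shifted Brownian motion. From \eqref{mid} we obtain, for bounded stopping times $\tau$,
\begin{equation}\label{stop}
\E\Big[e^{-\delta\tau}\Psi\big(X^x(\tau),X^y(\tau)\big)+\frac\kappa4\int_0^\tau e^{-\delta t}|X^x-X^y|^2dt\Big]\le\Psi(x,y).
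\end{equation}

From now on $(X,K)$ is optimal. Since the martingale $G$ is continuous,
\begin{equation}\label{jump}
V(X(t))-V(X(t-))=\ell(\Delta K(t)),\qquad t\ge0.
\end{equation}

\subsection{Confinement and regularity}
Let $D=\{x\in\Sb:X^x(0)=x\}$ be the set of states from which there is no initial jump. Let $\cE$ be the diagonal matrix of the exponential martingales $d\cE_i=\cE_i(\Gamma dw)_i$, $\cE_i(0)=1$. Then
\begin{equation}\label{voc}
d(\cE^{-1}X)=\cE^{-1}\big(b(X)dt+dK\big).
\end{equation}

\begin{lem}\label{l:reg}
We have $D\subset\cR$, and almost surely $X(t)\in D$ for all $t\ge0$. Moreover $V\in C^{1,1}_{\rm loc}(S)$.
\end{lem}

\begin{proof}
By \eqref{lip}, $\nabla V\in B$ wherever it exists in $S$. Taking limits, every $y\in D$ has a supergradient $q\in B$. Put $\phi(x)=V(y)+q\cdot(x-y)$. Then $V\le\phi$ and $q\cdot dK\le\ell(dK)$. Let $\tau$ be the minimum of $t$ and the exit time of $X=X^y$ from the unit ball around $y$. The identity $V(y)=\E G(\tau)$ gives
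\[
0\le\E\int_0^\tau e^{-\delta s}\big(q\cdot b(X)-\delta\phi(X)\big)ds .
\]
Dividing by $t$ and letting $t\to0$, we get $q\cdot b(y)\ge\delta V(y)\ge\delta f\cdot y$. Thus $D\subset\cR$.

By the flow property, $X(\tau)\in D$ at each finite stopping time. Right-continuity gives $X(t)\in\cR$ for all $t$. The set $D$ is Borel, since $X^x(0)=\lim_n n\E\int_0^{1/n}X^x dt$ is a limit of continuous functions of $x$. The section theorem now gives $X(t)\in D$ for all $t$.

By \eqref{lip}, \eqref{voc} and the martingale property of each $\cE_i$,
\[
\E V(X(t))\le\E V(\cE(t)x)+Ct+\E\int_{[0,t]}\ell(dK).
\]
Since $V\ge0$ and $V(x)=\E G(t)$, it follows for $t\le1$ that
\[
V(x)-\E V(\cE(t)x)\le Ct+\E\int_{[0,t]}(1-e^{-\delta s})\ell(dK)\le C(1+|x|)t .
\]
Hence $\frac12\tr(a\nabla^2V)\ge-C(1+|x|)$ on $S$ in the sense of distributions. The matrix measure $\nabla^2V$ is nonpositive and $a$ is locally uniformly elliptic on $S$. So $\nabla^2V$ is locally bounded.
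\end{proof}

This completes the proof of Proposition \ref{p:basic}. Whenever $X(t)\in S$, we define the shadow price $p(t)=\nabla V(X(t))$.

\begin{lem}\label{l:support}
The following statements hold almost surely.
\begin{itemize}
\item[(a)] If $X(t-)\in S$, then $q=\nabla V(X(t-))$ is a supergradient at $X(t)$, and $q\cdot\Delta K(t)=\ell(\Delta K(t))$. In particular $p$ is continuous on $\cT$.
\item[(b)] On $\cT$, $dY_i$ is carried by $\{p_i=f_i\}$ and $dZ_i$ by $\{p_i=g_i\}$.
\item[(c)] $X(t)\in\cC$ for Lebesgue almost every $t\in\cT$.
\end{itemize}
Moreover, $V\in C^4(\cC)$ and $(\cL-\delta)V=0$ on $\cC$.
\end{lem}

\begin{proof}
With $k=\Delta K(t)$, concavity and \eqref{jump} give $\ell(k)=V(X(t))-V(X(t-))\le q\cdot k\le\ell(k)$. This proves (a).

Exit times are predictable. Hence $\cT$ is covered by countably many bounded closed stochastic intervals, on each of which $X$ stays in a compact subset of $S$. Fix one of them.

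The supermartingale property without control gives $(\cL-\delta)V\le0$ almost everywhere in $S$. Since $V\in C^{1,1}_{\rm loc}$, its mollifications satisfy $(\cL-\delta)V_\e\le o(1)$ locally uniformly. They also satisfy \eqref{lip} on compact subsets of $S$. Apply It\^o's formula to $V_\e(X)$ and let $\e\to0$. We find that
\[
G+\int e^{-\delta s}\big(\ell(dK^c)-p\cdot dK^c\big)
\]
is a supermartingale on our interval, where $K^c$ is the continuous part of $K$. The integral is nondecreasing and $G$ is a martingale, so the integral vanishes. With (a), this proves (b).

By (a) and (b), no control is used until $X$ leaves a small ball in $\cC$. So $V$ solves $(\cL-\delta)V=0$ there, and it is $C^4$ by Schauder theory.

Suppose that two points of $D\cap\Lambda_i^f$ differ only in coordinate $i$. Then $V$ is affine between them. By \eqref{stab} they have the same optimal process, so they coincide. The same holds for $\Lambda_i^g$. By Fubini's theorem, $(D\cap S)\setminus\cC$ is Lebesgue null.

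It remains to show that the expected occupation measure $\mu$ of $(\log X_i)_i$ on our interval is absolutely continuous. This process is $\Gamma w$ plus a process of integrable variation. It\^o's formula gives
\[
\Big|\int\tr(\Gamma\Gamma'\nabla^2\phi)\,d\mu\Big|\le C\|\phi\|_{C^1}
\]
for test functions $\phi$. Thus $\tr(\Gamma\Gamma'\nabla^2\mu)$ is a sum of compactly supported finite measures and first derivatives of such measures. The fundamental solution of this constant-coefficient elliptic operator and its gradient are locally integrable. Hence $\mu$ has a density, and (c) follows.
\end{proof}

\subsection{Staying away from extinction}

\begin{lem}\label{l:floor}
Let $B_0\subset B$ be closed and let $\e>0$. Suppose that, for each $i$, we have $y_i\ge\e$ whenever $y\in D$ has a supergradient $q\in B_0$ with $q_i=f_i$. Let $x\in S$. If $\nabla V(X(s-))\in B_0$ for all $s\le t$ with $X(s-)\in S$, then
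\begin{equation}\label{floor}
X_i(t)\ge(x_i\wedge\e)\,e^{-Ct}\min_{s\le t}\frac{\cE_i(t)}{\cE_i(s)},\qquad i=1,\dots,d.
\end{equation}
\end{lem}

\begin{proof}
Let $\zeta$ be the first time at which $X$ or its left limit is outside $S$. Take $u\le t\wedge\zeta$ with $X(u-)\in S$. Let $s$ be the last point of the support of the restriction of $dY_i$ to $[0,u]$. By Lemma \ref{l:support}, $\nabla V(X(s-))$ is a supergradient at $X(s)\in D$ with $i$th coordinate $f_i$. So $X_i(s)\ge\e$. If there is no such point, take $s=0$, where $X_i(0)\ge x_i$.

There is no harvest of species $i$ on $(s,u]$, and $|b_i(y)|\le Cy_i$ on $\cR$. Hence \eqref{voc} gives \eqref{floor} at time $u$. If $\zeta\le t$, this bound shows first that $X(\zeta-)\in S$ and then that $X(\zeta)\in S$. That is impossible, so $\zeta>t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}, given Theorem \ref{t:main}]
By compactness there is $\e>0$ with the following property. If $y\in\cR$, $y_i\le\e$, and $q\in B$ has $q_i=f_i$, then $q\cdot\partial_ib\ge\delta f_i+\e$ on the $\e$-neighborhood of $y$ in $\Sb$.

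Let $y\in D$ with $y_i\le\e$, and let $X=X^y$. From the state $y+he_i$, with $0<h<\e$, follow $X+\xi e_i$, where
\[
d\xi=\beta_i\,dt+\xi(\Gamma dw)_i,\qquad \xi(0)=h,\qquad\beta=b(X+\xi e_i)-b(X).
\]
Then $\xi>0$, and we need the extra controls $-\beta_k\,dt$ for $k\ne i$. Harvest $\xi$ at the first time $\tau>0$ at which $|X-y|+\xi\ge\e$ or $t=1$, and follow $X$ afterwards. This gives
\[
V(y+he_i)-V(y)-f_ih\ \ge\ \E\int_0^\tau e^{-\delta t}\Big(\min_{q\in B,\,q_i=f_i}q\cdot\beta-\delta f_i\xi\Big)dt>0.
\]
So no supergradient at $y$ has $i$th coordinate $f_i$. Lemma \ref{l:floor} with $B_0=B$ shows that $\cT=(0,\infty)$.
\end{proof}

\section{Shadow Prices and Their Variations}

\subsection{Localization}
Fix $\bar x\in D\cap S$ and put $\bar p=\nabla V(\bar x)$. We claim that, for some $r>0$, Lemma \ref{l:floor} applies with
\[
B_0=\{q\in B:|q-\bar p|\le3r\},\qquad \e=\tfrac12\min_i\bar x_i.
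\]
If not, compactness gives an index $i$ with $\bar p_i=f_i$ and a point $y$ with $y_i<\bar x_i$ at which $\bar p$ is a supergradient. Then $V$ is affine between $y$ and $\bar x$, so $X^y=X^{\bar x}$ by \eqref{stab}. Thus $X^y$ starts with a jump to $\bar x$, and \eqref{jump} gives $\ell(\bar x-y)=\bar p\cdot(\bar x-y)$. Since $\bar x_i>y_i$, this forces $\bar p_i=g_i$, a contradiction.

Start the optimal process from $x\in D\cap S$ with $|\nabla V(x)-\bar p|<r$. Put
\[
\Upsilon(t)=(p(t)-\bar p,\ w(t),\ t),\qquad \tau_k=\inf\{t:|\Upsilon(t)|\ge kr\},\quad k=1,2,3.
\]
By Lemma \ref{l:floor}, $X$ stays in a fixed compact subset of $S$ on $[0,\tau_3]$. There $p$ is continuous and $\cE^{\pm1}$ are bounded. Also $0<\tau_1<\tau_2<\tau_3\le3r$.

Countably many of the balls $\{|q-\bar p|<r/2\}$ cover $\nabla V(D\cap S)$. Since $p$ is continuous on $\cT$, each $t\in\cT$ lies in an interval of the type $(0,\tau_1)$ restarted at a rational time. By the flow property, \emph{it suffices to prove Theorem \ref{t:main} on $(0,\tau_1)$}. We keep this setting for the rest of the paper. Constants may depend on $x$, $\bar x$ and $r$.

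Define the closed sets of times
\[
M_i=\{t\le\tau_3:p_i(t)\in\{f_i,g_i\}\},\qquad M=\bigcup_iM_i.
\]
They are Lebesgue null, and $dK_i$ is carried by $M_i$. Integrals with respect to $dt$ or $dw$ therefore put no mass on $M$. We call the components of the complement of $M_i$ its \emph{gaps}. With $\nabla b=(\partial_jb_i)_{ij}$, put
\[
c=\delta p-\nabla b(X)'p .
\]
Off $M$, put $H=-\nabla^2V(X)$ and $P=\cE H\cE$.

\subsection{The adjoint processes}

\begin{lem}\label{l:adj}
\begin{itemize}
\item[(a)] On $[0,\tau_3]$, the process $\cE p-\int\cE c\,dt$ is a martingale. Thus $p$ is an It\^o process with bounded drift and bounded diffusion coefficient $-H\sigma$.
\item[(b)] The processes $H$ and $P$ extend to bounded, positive semidefinite, c\`adl\`ag processes on $[0,\tau_3)$, and
\begin{equation}\label{dP}
dP=d\Xi+\beta\,dt+d(\text{martingale}).
\end{equation}
Here $\beta$ is bounded, and $\Xi$ is predictable and integrable, with positive semidefinite increments. On this interval,
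\begin{equation}\label{trace}
\tfrac12\tr\big(a(X)H\big)=p\cdot b(X)-\delta V(X).
\end{equation}
\item[(c)] For $t\in M_i$ with $t<\tau_3$ we have $H(t)e_i=0$, and also $H(t-)e_i=0$ if $t>0$. Moreover, $c_i(t)\ge0$ if $p_i(t)=f_i$, and $c_i(t)\le0$ if $p_i(t)=g_i$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $z\in\R^d$ and use the same control $K$ from $x+\e z$. The resulting state is $X+\cE\vartheta^\e$, where
\[
\dot\vartheta^\e=\cE^{-1}\big(b(X+\cE\vartheta^\e)-b(X)\big),\qquad\vartheta^\e(0)=\e z.
\]
Uniformly on $[0,\tau_3]$ we have $\vartheta^\e=\e\Theta z+\frac12\e^2\chi+o(\e^2)$. Here $\dot\Theta=\cE^{-1}\nabla b(X)\cE\Theta$, $\Theta(0)=I$, and $|\chi|+|\dot\chi|\le C|z|^2$. For small $|\e|$ the perturbed state stays in $S$. By dynamic programming,
\[
Q^\e=e^{-\delta t}\big(V(X+\cE\vartheta^\e)-V(X)\big)
\]
is a supermartingale on $[0,\tau_3]$.

Divide by $|\e|$ and let $\e\to0$ from either side. This shows that $e^{-\delta t}\Theta'\cE p$ is a martingale, which is equivalent to the first claim in (a). The diffusion coefficient of $p$ is identified off $M$ by It\^o's formula in $\cC$.

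The submartingales $-(Q^\e+Q^{-\e})/\e^2$ are uniformly bounded, because $V\in C^{1,1}_{\rm loc}$. Off $M$ they converge to
\begin{equation}\label{second}
e^{-\delta t}\big(z'\Theta'P\Theta z-\cE p\cdot\chi\big).
\end{equation}
Stop them at $\tau_3$ and take a subsequence along which the terminal values converge weakly. The limit is a submartingale indexed by those $t$ for which $\PP(t\in M)=0$, that is, by almost all $t$. Its right limits form a bounded c\`adl\`ag submartingale. This agrees with \eqref{second} on $[0,\tau_3)\setminus M$, where \eqref{second} is continuous.

By (a), $e^{-\delta t}\cE p\cdot\chi$ has drift at most $C|z|^2$ in absolute value. Polarization and the Doob--Meyer decomposition show that $e^{-\delta t}\Theta'P\Theta+CtI$ is a martingale plus an increasing predictable matrix process. Since $\Theta^{-1}$ is bounded and Lipschitz in time, \eqref{dP} follows. Identity \eqref{trace} holds off $M$ by Lemma \ref{l:support}, and everywhere by right-continuity.

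For (c), consider the nonnegative It\^o process $\cE_i(p_i-f_i)$. Its coefficients are right-continuous. At a stopping time where it vanishes, its diffusion coefficient must vanish, by the law of the iterated logarithm. Its drift $\cE_ic_i$ must be nonnegative there, by optional stopping. Thus $He_i=0$ and $c_i\ge0$ at such times. The section theorem extends this to all times with $p_i=f_i$. The case $p_i=g_i$ is the same. Finally $\Delta P=\Delta\Xi\ge0$, so $0\le P_{ii}(t-)\le P_{ii}(t)=0$ on $M_i$.
\end{proof}

The proof of (a) applies to any optimal process on a bounded stochastic interval where the process stays in a compact subset of $S$ and $\cE^{\pm1}$ are bounded.

\subsection{Variations of the optimal path}
We now perturb the state and optimize again.

\begin{lem}\label{l:jac}
Fix $s\ge0$ and $z\in\R^d$. On $\{s<\tau_2\}$ there is a predictable process $\theta$ on $[s,\tau_2]$ with the following properties. The constants do not depend on $s$ or $z$.
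\begin{itemize}
\item[(a)] $\E_s\int_s^{\tau_2}|\theta|^2dt\le C|z|^2$. On $\{s\notin M\}$ the right side can be replaced by $Cz'P(s)z$.
\item[(b)] On each gap of $M_i$, $\theta_i$ is absolutely continuous and $|\dot\theta_i|\le C|\theta|$. On $M_i$, $\theta_i=0$. If $s\notin M_i$, then $\theta_i(s)=z_i$.
\item[(c)] $P\theta$ agrees $dt\,d\PP$-almost everywhere with a process $\eta$ that is the sum of a square-integrable martingale and the time integral of a square-integrable process.
\end{itemize}
\end{lem}

\begin{proof}
Let $X^\e$ be the optimal process started at time $s$ from $X(s)+\e\cE(s)z$, with shadow price $p^\e$. Let $\tau^\e$ be the minimum of $\tau_2$ and the first time at which $|p^\e-\bar p|\ge3r$. For small $\e$, Lemma \ref{l:floor} keeps $X$ and $X^\e$ in a fixed compact convex set $Q\subset S$ on $[s,\tau^\e]$.

For $y,\tilde y\in Q$ we have
\begin{equation}\label{coco}
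|\nabla V(y)-\nabla V(\tilde y)|^2\le C\Psi(y,\tilde y).
\end{equation}
Indeed, let $\phi$ be the tangent plane of $V$ at the midpoint, minus $V$. It is nonnegative and has a bounded Lipschitz gradient near $Q$, so $|\nabla\phi|^2\le C\phi$ on $Q$. Also $\phi(y)+\phi(\tilde y)=\Psi(y,\tilde y)$.

Put $\theta^\e=\e^{-1}\cE^{-1}(X^\e-X)$ and $\eta^\e=\e^{-1}\cE(p-p^\e)$. By \eqref{stop} and \eqref{coco}, every stopping time $\tau\in[s,\tau^\e]$ satisfies
\begin{equation}\label{energy}
\E_s\Big[|\eta^\e(\tau)|^2+\int_s^{\tau_2}|\theta^\e|^2dt\Big]\le C\e^{-2}\Psi\big(X(s),X(s)+\e\cE(s)z\big).
\end{equation}
The right side is at most $C|z|^2$. On $\{s\notin M\}$ it converges to a constant multiple of $z'P(s)z$. Let $\theta$ be a weak $L^2$ limit of $\theta^\e$ along a sequence $\e\to0$. Then (a) holds by weak lower semicontinuity.

Apply \eqref{energy} at the first time that $|p^\e-p|$ reaches a given level. This shows that $\sup_{[s,\tau^\e]}|p^\e-p|\to0$ in probability, and hence $\PP(\tau^\e<\tau_2)\to0$. Consider the event that $p_i$ stays a fixed distance from $\{f_i,g_i\}$ on a given interval. Outside a subevent whose probability tends to zero, neither process controls species $i$ there. By \eqref{voc},
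\[
\dot\theta_i^\e=\e^{-1}\cE_i^{-1}\big(b_i(X^\e)-b_i(X)\big)
\]
on that interval, and $\theta_i^\e(s)=z_i$ if the interval starts at $s$. The right side converges weakly in $L^1$ to $(\cE^{-1}\nabla b(X)\cE\theta)_i$. Using countably many intervals and distances, we obtain a version of $\theta_i$ that is absolutely continuous on the gaps. We set it equal to zero on the null set $M_i$. On the gaps it is the limit of its averages from the left, so it is predictable. This proves (b).

By Lemma \ref{l:adj}(a), $\eta^\e$ stopped at $\tau^\e$ is a martingale plus a drift bounded by $C|\theta^\e|$. The terminal values and the drifts are bounded in $L^2$. Along a subsequence they converge weakly, so the stopped processes converge weakly to a process $\eta$ of the kind described in (c). For almost every $t$, $V$ is $C^2$ near $X(t)$. Hence $|\eta^\e-P\theta^\e|\le\omega^\e|\theta^\e|$ on $[s,\tau^\e]$, where $\omega^\e$ is bounded and tends to zero in measure. It follows that $\eta=P\theta$ almost everywhere.
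\end{proof}

\subsection{Waiting times}
For $t\le\tau_2$, let
\[
\nu_i(t)=\tau_2\wedge\inf\{u>t:u\in M_i\},\qquad T_i(t)=\E_t[\nu_i(t)-t],
\]
where $T_i$ is understood as an optional projection. The process $\nu_i$ is bounded, right-continuous and nondecreasing, though not adapted. The measure $d\nu_i$ is carried by $M_i$ and has an atom wherever a gap of $M_i$ begins in $(0,\tau_2)$. Let $L_i$ be the dual predictable projection of $\nu_i-\nu_i(0)$. Then $dL_i$ is carried by $M_i$, and
\begin{equation}\label{dT}
dT_i=dL_i-dt+d(\text{martingale}).
\end{equation}
If a predictable subset of $(0,\tau_2)$ is almost surely null for $dL_i$, then almost surely no gap of $M_i$ begins in it.

\begin{lem}\label{l:wait}
On $[0,\tau_1]$, for all $i$ and all $z\in\R^d$,
\begin{equation}\label{two}
z_i^2\,T_i\le C\,z'Pz,\qquad P_{ii}\le C\,T_i .
\end{equation}
There $T_i$ and $L_i$ are continuous, and $T_i=0$ on $M_i$. For $\theta$ as in Lemma \ref{l:jac} and every stopping time $\tau\in[s,\tau_1]$,
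\begin{equation}\label{classD}
P_{ii}(\tau)\theta_i(\tau)^2\le C\,\E_\tau\int_s^{\tau_2}|\theta|^2dt.
\end{equation}
\end{lem}

\begin{proof}
Let $t\notin M_i$ and $I=\int_t^{\nu_i(t)}|\theta|^2du$. By Lemma \ref{l:jac}(b), $\theta_i(t)^2\le2\theta_i(u)^2+CI$ for $t\le u<\nu_i(t)$. Integration in $u$ gives
\begin{equation}\label{persist}
\theta_i(t)^2\,(\nu_i(t)-t)\le C\int_t^{\nu_i(t)}|\theta|^2du.
\end{equation}
Take $t=s$ and use Lemma \ref{l:jac}(a). This proves the first inequality in \eqref{two} at each fixed $s$, on $\{s<\tau_2,\ s\notin M\}$. Right-continuity extends it to all of $[0,\tau_2)$.

Taking $z=e_i$ shows that $T_i=0$ on $M_i$. A jump of $L_i$ can occur only on $M_i$, and there $\Delta L_i=\Delta T_i\le0$. So $L_i$ and $T_i$ are continuous.

Let $\tau\le\tau_1$ be a stopping time and $\nu=\nu_i(\tau)$. We have $P_{ii}(\nu)=0$ unless $\nu=\tau_2$. By \eqref{dP},
\[
P_{ii}(\tau)\le C\,\PP(\nu=\tau_2\mid\mathcal F_\tau)+CT_i(\tau).
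\]
Since $\Upsilon$ is an It\^o process with bounded coefficients,
\[
r^2\,\PP(\nu=\tau_2\mid\mathcal F_\tau)\le\E_\tau|\Upsilon(\nu)-\Upsilon(\tau)|^2\le CT_i(\tau).
\]
This proves the second inequality in \eqref{two}. Together with \eqref{persist}, it gives \eqref{classD}.
\end{proof}

\section{Proof of the One-at-a-Time Principle}

\subsection{The local times control the Hessian}

\begin{prop}\label{p:ac}
Let $N\subset M\cap(0,\tau_1)$ be a predictable set that is almost surely null for every $dL_i$. Then $N$ is almost surely null for $d\Xi$.
\end{prop}

\begin{proof}
\emph{Step 1: active coordinates.} By \eqref{two}, the semimartingale $CT_i-P_{ii}$ is nonnegative. It vanishes on $M_i$, as do its left limits. By Tanaka's formula, its finite variation part is a nonnegative measure on $M_i$. Thus $1_{M_i}d\Xi_{ii}\le C\,dL_i$. Since $d\Xi$ is positive semidefinite,
\begin{equation}\label{active}
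1_{N\cap M_i}\,d\Xi\,e_i=0 .
\end{equation}

\emph{Step 2: integrability.} Fix $s$ and $z$, let $\theta$ be given by Lemma \ref{l:jac}, and work on $\{s<\tau_1\}$. Let $\gamma_i(t)$ be the last point of $\{s\}\cup M_i$ in $[s,t]$. By \eqref{classD}, $W=P_{ii}\theta_i^2$ is of class (D) on $[s,\tau_1]$. On a gap of $M_i$,
\[
dW=\theta_i^2\,d\Xi_{ii}+O(|\theta|^2)\,dt+d(\text{local martingale}).
\]
At a right endpoint in $M_i$, $\theta_i$ has a finite left limit, so $W$ tends to zero by Lemma \ref{l:adj}(c).

For $h>0$, apply optional stopping from each time at which $t-\gamma_i(t)$ reaches $h$ until the end of that gap or $\tau_1$. There are at most $r/h$ such times. Summing over them gives
\[
\E\int_{(s,\tau_1]}1_{\{t-\gamma_i(t)>h\}}\theta_i^2\,d\Xi_{ii}\le\E W(\tau_1)+C\,\E\int_s^{\tau_1}|\theta|^2dt .
\]
Let $h\to0$. Since $d\Xi$ is positive semidefinite, the Cauchy--Schwarz inequality yields
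\[
\E\int_{(s,\tau_1]}|\theta_i|\,|d\Xi_{ki}|<\infty\qquad\text{for all }i,k.
\]

\emph{Step 3: an identity on $N$.} Fix $k$ and put $U_i=P_{ki}\theta_i$. Since $U_i^2\le CP_{ii}\theta_i^2$, this process is of class (D) and tends to zero at the right endpoints of the gaps of $M_i$. Define a random signed measure on $(s,\tau_1]$ by
\[
\mu_i=1_{M_i^c}\Big(\theta_i\,d\Xi_{ki}+(\beta_{ki}\theta_i+P_{ki}\dot\theta_i)\,dt\Big)-U_i(\tau_1)\,\mathrm{Dirac}_{\tau_1}.
\]
It has integrable variation by Step 2, and it does not charge $M_i$. Optional stopping gives
\[
U_i(t)=-\E_t\,\mu_i\big((t,\nu_i(t)\wedge\tau_1]\big)\qquad\text{on }\{s\le t<\tau_1,\ t\notin M_i\}.
\]
Let $\varphi$ be bounded, adapted, uniformly Lipschitz in time, and zero on $[0,s]$. By Fubini's theorem,
\[
-\E\int_s^{\tau_1}\dot\varphi\,U_i\,dt=\E\int\big(\varphi(u)-\varphi(\gamma_i(u))\big)\,\mu_i(du).
\]
Now $\sum_iU_i=\eta_k$ almost everywhere, with $\eta$ as in Lemma \ref{l:jac}(c). Denote the drift of $\eta_k$ by $\psi$. Summing over $i$ and integrating by parts, we obtain
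\begin{equation}\label{bal}
\sum_i\E\int\big(\varphi(u)-\varphi(\gamma_i(u))\big)\,\mu_i(du)=\E\int_s^{\tau_1}\varphi\psi\,dt-\E\big[\varphi(\tau_1)\eta_k(\tau_1)\big].
\end{equation}
By the monotone class theorem, \eqref{bal} holds for every bounded predictable $\varphi$ that vanishes on $[0,s]$.

Take $\varphi$ vanishing outside $N$ as well. The right side of \eqref{bal} is then zero. For $u\notin M_i$, the time $\gamma_i(u)$ is either $s$ or the beginning of a gap. No gap begins in $N$, so $\varphi(\gamma_i(u))=0$. What remains is $\E\int\varphi\sum_i\theta_i\,d\Xi_{ki}=0$. Since $\varphi$ and $k$ are arbitrary and $\theta,\Xi$ are predictable,
\begin{equation}\label{kernel}
1_{N\cap(s,\tau_1)}\,d\Xi\,\theta=0 .
\end{equation}

\emph{Step 4: inactive coordinates.} For dyadic $s$, let $\theta^{s,k}$ be the process of Lemma \ref{l:jac} with $z=e_k$. Put
\[
I_s=1_{\{s<\tau_1\}}\sum_k\int_s^{\tau_2}|\theta^{s,k}|^2dt.
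\]
Then $\E I_s\le C$, and $I_s=0$ for $s\ge r$. By Fatou's lemma, almost surely
\[
\liminf_{n\to\infty}\ 2^{-n}\sum_{s\in2^{-n}\mathbb N}I_s<\infty.
\]
On this event, every $t\in(0,\tau_1)$ has a dyadic sequence $s\uparrow t$, $s<t$, along which $(t-s)I_s\to0$. Otherwise $I_s\ge\e/(t-s)$ for some $\e>0$ and all dyadic $s$ just below $t$, and the displayed sums would diverge like the harmonic series.

If $t\notin M_j$, then $[s,t]$ eventually misses $M_j$. Along our sequence, Lemma \ref{l:jac}(b) gives
\[
|\theta_j^{s,k}(t)-1_{\{j=k\}}|\le C\sqrt{(t-s)I_s}\to0.
\]
If $t\in M_j$, then $\theta_j^{s,k}(t)=0$. Hence $\theta^{s,k}(t)\to e_k$ whenever $t\notin M_k$.

Let $\Xi^\circ$ be the density of $d\Xi$ with respect to $d\tr\Xi$. For $d\tr\Xi$-almost every $t\in N$, \eqref{kernel} now gives $\Xi^\circ(t)e_k=0$ if $t\notin M_k$. By \eqref{active}, the same holds if $t\in M_k$. So $\Xi^\circ=0$ almost everywhere on $N$.
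\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
The jump times of $\Xi$ form a predictable subset of $M$ with countable sections. The $L_i$ are continuous, so Proposition \ref{p:ac} shows that $\Xi$ has no jumps on $(0,\tau_1)$. Hence $H$ is continuous there.

Let $k=\Delta K(t)$ with $t\in(0,\tau_1)$. If $k_i\ne0$, then $t\in M_i$ and $H(t)e_i=0$. Since $a_{ij}(x)$ depends only on $x_i$ and $x_j$, the left side of \eqref{trace} does not jump at $t$. Therefore, by \eqref{jump}, the function
\[
h(u)=p(t)\cdot b(X(t)-uk)-\delta V(X(t))+\delta u\,p(t)\cdot k
\]
satisfies $h(0)=h(1)$. Its derivative at $0$ is $c(t)\cdot k$, which is nonpositive by Lemma \ref{l:adj}(c). Its second derivative is at most $-\kappa|k|^2$. Hence $k=0$.
\end{proof}

\subsection{The local times do not charge the edges}

\begin{lem}\label{l:rank}
Let $dU=dF+\Sigma\,dw$ be a continuous semimartingale in $\R^m$ on a stochastic interval, with $F$ of finite variation. Where $U\ne0$, put $u=U/|U|$ and $\Sigma^\perp=\Sigma-uu'\Sigma$. Suppose that for each $\e>0$ there is $\e'>0$ such that, $dt\,d\PP$-almost everywhere,
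\begin{equation}\label{hyp}
0<|U|<\e'\ \text{ and }\ |u_1|\ge\e\quad\Longrightarrow\quad|\Sigma^\perp|\ge\e'|\Sigma| .
\end{equation}
Then $1_{\{U=0\}}\,dF_1=0$.
\end{lem}

\begin{proof}
By stopping, we may assume that $U$, the variation of $F$ and $\int|\Sigma|^2dt$ are bounded. It\^o's formula for $\phi_h=(h^2+|U|^2)^{1/2}$ gives, uniformly in $h\in(0,1)$,
\[
\E\int1_{\{U\ne0\}}\Big(\frac{|\Sigma^\perp|^2}{\phi_h}+\frac{h^2|u'\Sigma|^2}{\phi_h^3}\Big)dt\le C .
\]
In particular $\E\int1_{\{U\ne0\}}|\Sigma^\perp|^2|U|^{-1}dt<\infty$. Write $\langle\xi\rangle_h=h^{-1}\E\int1_{\{h\le|U|\le2h\}}\,\xi\,dt$. Then
\begin{equation}\label{shell}
\langle|\Sigma|^2\rangle_h\le C,\qquad \langle|\Sigma^\perp|^2\rangle_h\to0\quad\text{as }h\to0.
\end{equation}

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Apply It\^o's formula to $U_1\chi(|U|/h)$. These functions tend to zero uniformly. Their gradients are bounded and tend to $e_11_{\{U=0\}}$. The stochastic integrals tend to zero, because the first row of $\Sigma$ vanishes almost everywhere on $\{U_1=0\}$. The Hessians are $O(1/h)$ and are supported in $\{h\le|U|\le2h\}$, and the second derivative in the radial direction is $O(|u_1|/h)$. Consequently, for each $t$,
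\[
\E\Big|\int^t1_{\{U=0\}}dF_1\Big|\le C\limsup_{h\to0}\big\langle|u_1||\Sigma|^2+|\Sigma||\Sigma^\perp|\big\rangle_h .
\]
For $2h<\e'$, \eqref{hyp} gives $|u_1||\Sigma|^2\le\e|\Sigma|^2+|\Sigma||\Sigma^\perp|/\e'$ on the shell. By \eqref{shell} and the Cauchy--Schwarz inequality, the right side is at most $C\e$. Let $\e\to0$.
\end{proof}

We abbreviate $A=A(X,p)$.

\begin{prop}\label{p:edge}
For $i\ne j$, almost surely on $(0,\tau_1)$,
\[
1_{M_i\cap M_j}\,dL_i=0\qquad\text{and}\qquad1_{M_i\cap M_j\cap\{c_i=0\}}\,(A\,dK)_i=0 .
\]
\end{prop}

\begin{proof}
We may take $i=1$ and $j=2$. Let $R$ be either $T_1$ or $c_1$. Both are continuous semimartingales. On $M$, their finite variation parts are $dL_1$ and $(A\,dK)_1$, by \eqref{dT} and Lemma \ref{l:adj}(a). We apply Lemma \ref{l:rank} in two ways:
\begin{itemize}
\item[(I)] to $U=(R,He_1,He_2)$, on a stochastic interval where $|c_2|$ is bounded below by a positive constant;
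\item[(II)] to $U=(R,He_1,He_2,c_2)$, on $(0,\tau_1)$.
\end{itemize}
By Lemma \ref{l:adj}(c), the zero sets of countably many such processes cover the times in $(0,\tau_1)$ that belong to $M_1\cap M_2\cap\{R=0\}$. Since $T_1=0$ on $M_1$, it is enough to verify \eqref{hyp} in each case.

Write $\Sigma=\tilde\Sigma\sigma(X)$, and recall that $\sigma(X)^{\pm1}$ are bounded. For almost every $t$ we have $X(t)\in\cC$. At such times the following facts hold for $i\in\{1,2\}$.
\begin{itemize}
\item[(i)] The row of $\tilde\Sigma$ belonging to $H_{ik}$ has entries $-\partial_{ikl}V(X)$, $l=1,\dots,d$.
\item[(ii)] Differentiating $(\cL-\delta)V=0$ in $x_i$ gives
\[
\tfrac12\sum_{k,l}a_{kl}\,\partial_{ikl}V=c_i+O(|U|).
\]
Here we use that $\partial_ia_{kl}=0$ unless $k=i$ or $l=i$.
\item[(iii)] A row of $\tilde\Sigma$ belonging to $c_i$ is bounded. For $k\in\{1,2\}$, its $k$th entry is $A_{ik}+O(|U|)$.
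\end{itemize}
When $|U|$ is small, $|\tilde\Sigma|$ is bounded below. This follows from (ii) in case (I), and from (iii) in case (II).

Suppose that \eqref{hyp} fails for some $\e$. Then there is a sequence of points $(t,\omega)$, at which (i)--(iii) and \eqref{two} hold, such that $0<|U|\to0$, $|u_1|\ge\e$ and $|\Sigma^\perp|/|\Sigma|\to0$. Pass to a subsequence along which $u,a,A,c$ converge, and keep the same letters for the limits. We may also assume that
\[
1/|\tilde\Sigma|\to\lambda\in[0,\infty),\qquad\tilde\Sigma/|\tilde\Sigma|\to un'
\]
for a unit vector $n\in\R^d$.

Let $h_{ik}$ be the entry of $u$ belonging to $H_{ik}$. By (i), $h_{ik}n_l=h_{il}n_k$. Thus $h_{ik}=\alpha_in_k$ for some numbers $\alpha_1,\alpha_2$. The symmetry of $H$ and (ii) give
\begin{equation}\label{alg}
\alpha_1n_2=\alpha_2n_1,\qquad\lambda c_i=-\tfrac12\alpha_i\,n'an\quad(i=1,2).
\end{equation}

\emph{The case $R=T_1$.} Divide the first inequality of \eqref{two} by $|U|$ and pass to the limit. Since $\cE^{\pm1}$ are bounded and diagonal, we get
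\[
(\alpha_1z_1+\alpha_2z_2)(n_1z_1+n_2z_2)\ge C^{-1}\e z_1^2\qquad\text{for all }z_1,z_2\in\R.
\]
The choice $z=(n_2,-n_1)$ gives $n_2=0$, and $z=(1,0)$ gives $\alpha_1n_1>0$. By \eqref{alg}, we have $\lambda>0$ and $\alpha_2=0$, and hence $c_2=0$. This is impossible in case (I). In case (II), the second entry of the row of $c_2$ gives $\lambda A_{22}=u_mn_2=0$, which contradicts $A\ge\kappa I$.

\emph{The case $R=c_1$.} The limit $c_1$ is zero, so $\alpha_1=0$. The first row of $\tilde\Sigma$ is bounded, while the first row of $un'$ is nonzero. Therefore $\lambda>0$. By (iii),
\[
\lambda(A_{11},A_{12})=u_1(n_1,n_2),
\]
so $n_1\ne0$. Then \eqref{alg} gives $\alpha_2=0$ and $c_2=0$. This is impossible in case (I). In case (II) we also have $\lambda(A_{21},A_{22})=u_m(n_1,n_2)$. A principal $2\times2$ block of $A$ is then singular, which again contradicts $A\ge\kappa I$.
\end{proof}

\subsection{From the local times to the controls}

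\begin{proof}[Proof of Theorem \ref{t:main}(b) and (c)]
The set of times in $(0,\tau_1)$ at which $X(t)\in\Lambda^{(2)}$ is the predictable set
\[
N=(0,\tau_1)\cap\bigcup_{i\ne j}(M_i\cap M_j).
\]
Each $dL_i$ is carried by $M_i$, so Proposition \ref{p:edge} shows that $N$ is null for all the $dL_i$. By Proposition \ref{p:ac}, it is null for $d\Xi$.

We compare the finite variation parts on $M$ of the two sides of \eqref{trace}. On the left, the terms containing $dK_i$ vanish, because $He_i=0$ on $M_i$. On the right, the martingale property of $G$ shows that $V(X)$ contributes $\ell(dK)=p\cdot dK$. We obtain
\[
\tfrac12\,1_M\tr\big(a(X)\,\cE^{-1}d\Xi\,\cE^{-1}\big)=-c\cdot dK .
\]
Hence $1_N\,c\cdot dK=0$.

Write $dK=v\,d|K|$ with $|v|=1$. By Lemma \ref{l:adj}(c), every product $c_iv_i$ is nonpositive. So each of them vanishes $d|K|$-almost everywhere on $N$. Therefore, for $d|K|$-almost every $t\in N$ and every $i$ with $v_i(t)\ne0$, we have
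\[
t\in M_i\cap M_j\cap\{c_i=0\}\qquad\text{for some }j\ne i.
\]
The second statement of Proposition \ref{p:edge} gives $(Av)_i=0$ for all these $i$. It follows that $v'Av=0$ almost everywhere on $N$ with respect to $d|K|$. But $v'Av\ge\kappa$. Thus $N$ is null for $d|K|$, which proves (b).

Part (c) follows from (b) and Lemma \ref{l:support}(b).
\end{proof}

\end{document}
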